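# On Simultaneous Strategy Improvement for Stochastic Games: Among Smooth Local Rules, Only Mirror Descent Is Correct for All Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Condon showed that strategy improvement for simple stochastic games can cycle when both players switch at once. We determine which gradual versions of this algorithm are correct. We consider all smooth local rules that keep every edge probability positive and respond positively, to first order, to a small constant advantage. A rule may also keep exponentially fading averages of its past inputs. Games are turn-based and stopping, with real probabilities and payoffs. Time is continuous, and each node has its own constant learning rate. We prove that a rule converges to the optimal values for all games, rates and initial states if and only if it is mirror descent. Every other rule in the class has a periodic orbit in some game. In particular, any amount of momentum, optimism or nonlinear scaling of advantages destroys correctness. For rules that have no memory and are linear in the advantages, the characterization also holds with one common rate.

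## 1 Introduction

This paper concerns algorithms in which both players of a stochastic game improve their strategies at the same time. The current pair of strategies is evaluated, and each node reacts to the values of its children. This is the algorithm of Pollatschek and Avi-Itzhak [17], and it is also the basic form of learning by self-play. Condon [7, Section 2.3] showed that it can cycle on a simple stochastic game if every node moves at once to its best child. The natural response is to shift probability gradually, and there are many ways to do so. We ask which of them work.

We answer this for smooth, nondegenerate rules with fading memory, in continuous time, when different nodes may learn at different rates. The correct rules are exactly the mirror descent rules, of which the natural policy gradient is the best known.

That these rules are correct follows quickly from a standard identity. The main result is the converse. Given any other rule in the class, however close to mirror descent, we build a stopping game in which it cycles. The construction uses nodes that follow the given rule to assemble an amplifier for periodic signals, and then connects the output of the amplifier to its input.

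Sections 1.1 and 1.2 give the definitions and state the theorems, and Section 1.3 reviews earlier work. Section 2 constructs the cycles. Section 3 proves that mirror descent is correct and classifies some familiar rules. Section 4 lists open problems.

### 1.1 Definition and Properties of the Games

We use generalized simple stochastic games. A *game* is a finite directed graph whose nodes are max nodes, min nodes, average nodes and sinks. Each sink has a real payoff, and each average node has a probability distribution on its children. Max and min nodes are called *controlled*, and each has an ordered list of at least two children. All games are *stopping*: whatever the players choose, a sink can be reached from every node.

A *profile* assigns to each controlled node a distribution on its children. Its *value vector* $v$ lists the expected payoff from each node. The following facts are standard [6, 18].

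**Lemma 1** *(a) The value vector of a profile is the unique vector that equals the payoff at each sink and the weighted average over the children at every other node. It depends continuously on the profile.*

*(b) The optimal value vector $v^*$ is the unique vector that equals the payoff at each sink, and the maximum, minimum or weighted average over the children at max, min and average nodes respectively.*

An edge $(i,j)$ from a controlled node is *optimal* if $v^*(j)=v^*(i)$. By Lemma 1, a profile that uses only optimal edges has value vector $v^*$.

### 1.2 Notation and Statement of Results

Consider a controlled node with children $j_0,\dots,j_d$. Its strategy is a point of
$$\Delta_d=\{p\in\mathbb R^d : p_1,\dots,p_d>0,\ \ p_0:=1-p_1-\dots-p_d>0\},$$
where $p_r$ is the probability of moving to $j_r$. Its *advantage vector* $a\in\mathbb R^d$ has entries $a_r=v(j_r)-v(j_0)$ at a max node, and $a_r=v(j_0)-v(j_r)$ at a min node.

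A *rule* specifies, for $d=1$ and for any set of further values of $d$, a system
$$\dot p=f(p,m,a),\qquad \dot m=k(a)-Am. \tag{1}$$
Here $m$ is a finite-dimensional *memory*, which may be absent. The functions $f$ and $k$ are smooth, $k(0)=0$, and all eigenvalues of the matrix $A$ have positive real part. We make two assumptions.

- **(R1)** For every bounded set of pairs $(m,a)$ there is a constant $L$ such that $\dot p_r\ge -L(\|m\|+\|a\|)\,p_r$ for all $p\in\Delta_d$ and $0\le r\le d$.
- **(R2)** For all $p\in\Delta_d$ and $y\neq0$ we have $y\cdot G(p)y>0$, where
$$G(p)=\partial_af(p,0,0)+\partial_mf(p,0,0)\,A^{-1}k'(0).$$

Assumption (R1) says that no probability decays faster than exponentially. It implies that $f(p,0,0)=0$. The matrix $G(p)$ is the response to a small constant advantage, and (R2) says that this response is an improvement. We do not assume that $G(p)$ is symmetric.

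A memory value is *attainable* if it equals $\int_0^\infty e^{-As}k(a(-s))\,ds$ for some bounded measurable past input $a$. A rule is applied to games whose out-degrees it covers. Each controlled node $i$ is given a *rate* $\rho_i>0$.

> **algorithm** Simultaneous Improvement, with step size $\eta$
>
> > give each controlled node $i$ a strategy $p_i$ and an attainable memory $m_i$
> >
> > **repeat**
> >
> > > compute the value vector of the current profile, and the advantage vectors $a_i$
> > >
> > > at all controlled nodes, let $(p_i,m_i)\leftarrow(p_i,m_i)+\eta\rho_i\,\big(f(p_i,m_i,a_i),\ k(a_i)-Am_i\big)$

*Self-play* is the differential equation obtained as $\eta\to0$:
$$\dot p_i=\rho_if(p_i,m_i,a_i),\qquad \dot m_i=\rho_i\big(k(a_i)-Am_i\big).$$
A rule is *correct* if the value vector converges to $v^*$ under self-play for all games, all rates, all initial strategies and all attainable initial memories.

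A rule is *mirror descent* if, for each $d$, there is a smooth function $h$ on $\Delta_d$ with positive definite Hessian such that
$$f(p,m,a)=\big(\nabla^2h(p)\big)^{-1}a\qquad\text{for all } p,\ a \text{ and all attainable } m. \tag{2}$$
Such a rule ignores its memory and satisfies $\frac{d}{dt}\nabla h(p)=a$. The choice $h(p)=\sum_{r=0}^dp_r\ln p_r$ gives the natural policy gradient [12].

**Theorem 1** *A rule satisfying (R1) and (R2) is correct if and only if it is mirror descent. More precisely:*

*(a) Under mirror descent, the probability of every non-optimal edge tends to $0$.*

*(b) If (2) fails for some $d$, then there is a game, with controlled nodes of out-degree $2$ or $d+1$, and there are rates for which self-play has a periodic solution with non-constant value vector. Along this solution, the probability of some non-optimal edge is bounded away from $0$.*

**Theorem 2** *Suppose that a rule satisfies (R1) and (R2) and is not mirror descent.*

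*(a) For arbitrarily small step sizes $\eta$, the algorithm above has a cycle with non-constant value vector on some game. The game may depend on $\eta$, but its size and the rates do not.*

*(b) If the rule has no memory and $f$ is linear in $a$, then in Theorem 1(b) all rates can be taken to be $1$ and all payoffs can be taken in $[0,1]$.*

### 1.3 Previous Work

Hoffman and Karp [11] avoid cycling by letting one player respond optimally after every step of the other. The symmetric algorithm of [17] was shown to fail by Van der Wal [21] for general stochastic games, and by Condon [7] for simple ones. Filar and Tolwinski [9] proposed a repair by line search, but Badger, Huang and Petrik [3] showed that it can also fail. A polynomial time algorithm for turn-based games has recently been announced; see the account in [2]. It uses a different method, and does not tell us which improvement rules converge.

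Daskalakis, Foster and Golowich [8] take Condon's examples as a starting point and ask when independent policy gradient learners reach equilibrium. They prove convergence when one player learns much more slowly than the other. Other convergent methods, such as those of Leslie, Perkins and Xu [14] and Cen, Chi, Du and Xiao [4], replace the current value vector by a slowly updated estimate. These results allow simultaneous moves, and each treats particular algorithms. Hart and Mas-Colell [10] treat a whole class of dynamics, and prove an impossibility theorem for general-sum games. We know of no earlier characterization of the rules that solve turn-based games.

Flows of the form (2) are studied by Alvarez, Bolte and Brahic [1] and, for normal form games, by Mertikopoulos and Sandholm [16]. The identity used in Section 3.1 is the basis of continuous-time regret bounds (Kwon and Mertikopoulos [13]). Cheung and Piliouras [5] interpret it as saying that these dynamics are lossless. Our Lemma 3 adapts the classical construction of a storage function for a lossless system (Willems [22]).

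Inputs that traverse small loops are used by Soleymani, Farina and Jaillet [19] to force linear regret. Li, Wang, Lee and Arora [15] relate mirror descent to commuting vector fields. The additional difficulty in our setting is that no adversary is available to supply the inputs. They must be produced, forever, by other nodes that obey the same rule.

## 2 Incorrect Rules

This section proves Theorem 1(b) and Theorem 2. Sections 2.1 and 2.2 show that a rule other than mirror descent is affected by some input whose integral is zero. Sections 2.3 and 2.4 turn this effect into amplification. Section 2.5 builds the game.

### 2.1 Bursts and Slow Inputs

We first study one node, governed by (1), with a prescribed input $a(t)$. We use two observations repeatedly. First, if $\|m\|+\|a\|$ and its integral are bounded, then by (R1) the strategy stays in a compact convex subset of $\Delta_d$. Second, on such a set both $f$ and $\partial_pf$ are $O(\|m\|+\|a\|)$, because $f(p,0,0)=0$.

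A *burst* is a continuous input $b:[0,\infty)\to\mathbb R^d$ with bounded support and $b(0)=0$. It is *balanced* if $\int b=0$. Apply a burst to the state $(p,m)=(q,0)$. After the burst the memory decays exponentially, so $p$ converges exponentially to a limit $q_b\in\Delta_d$. It follows also that $q_{sb}$ is continuous in the scalar $s$. The *gain* of the burst is $w_b=\int p\cdot b$.

The *slow system* with input $y$ is $\dot p=G(p)y$. It inherits the bound (R1), so its solutions stay in $\Delta_d$. For constant $y$ and $p(0)=q$, let
$$E(q,y)=p(1),\qquad W(q,y)=\int_0^1p\cdot y.$$
These functions are smooth. Reversing time gives
$$E\big(E(q,y),-y\big)=q,\qquad W\big(E(q,y),-y\big)=-W(q,y). \tag{3}$$

**Lemma 2** *Fix $q\in\Delta_d$, a burst $b$ and a continuous $y:[0,1]\to\mathbb R^d$. For $c\in\mathbb R^d$, apply the input*
$$a(t)=b(t)+\big(y(t/\rho)+c\big)/\rho,\qquad 0\le t\le\rho .$$
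*Let $p(0)=q$, and let $m(0)$ be either $0$ or the unique value for which $m(\rho)=m(0)$. Let $\bar p$ solve the slow system with input $y+c$ and $\bar p(0)=q_b$. Then the following hold as $\rho\to\infty$, uniformly for bounded $c$.*

*(a) $p(\rho s)\to\bar p(s)$ uniformly on compact subsets of $(0,1]$, and uniformly on $[0,1]$ if $b=0$.*

*(b) $\partial_cp(\rho)\to\partial_c\bar p(1)$.*

*(c) $m(\rho)=O(1/\rho)$, and $\int_0^\rho p\cdot a\to w_b+\int_0^1\bar p\cdot(y+c)$.*

**Proof.** Let $(p^b,m^b)$ be the response to the burst alone. We have
$$m(t)=e^{-At}m(0)+\int_0^te^{-A(t-u)}k(a(u))\,du. \tag{4}$$
For either choice of $m(0)$, this shows that $m(0)$ and $\partial_cm(0)$ are $O(1/\rho)$. Hence $m-m^b$ and $\partial_cm$ are $O(1/\rho)$ on $[0,\rho]$. In particular $\int_0^\rho(\|m\|+\|a\|)=O(1)$. So $p$ stays in a fixed compact set, and $\int_0^\rho\|\partial_pf\|=O(1)$ uniformly over that set.

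On $[0,\sqrt\rho\,]$, Gronwall's inequality now shows that $p-p^b$ and $\partial_cp$ are $O(\rho^{-1/2})$. Thus $p(\sqrt\rho)\to q_b$ and $\partial_cp(\sqrt\rho)\to0$.

On $[\sqrt\rho,\rho]$, equation (4) and the uniform continuity of $y$ give
$$\rho\,m(t)=A^{-1}k'(0)\big(y(t/\rho)+c\big)+o(1),\qquad \rho\,\partial_cm(t)=A^{-1}k'(0)+o(1).$$
In the time variable $s=t/\rho$, the right side of the equation for $p$ is $\rho f(p,m,a)$. By Taylor's theorem it converges uniformly to $G(p)(y(s)+c)$, together with its first derivatives in $p$ and $c$. Continuous dependence, applied to the equation and its variational equation, gives (a) and (b).

For (c), the bound on $m(\rho)$ is already proved. The integral equals $\int p\cdot b+\int_0^1p(\rho s)\cdot(y(s)+c)\,ds$, and each term has the stated limit. $\square$

### 2.2 Conservative Rules

Call a rule *conservative* in dimension $d$ if $q_b=q$ and $w_b=0$ for every $q\in\Delta_d$ and every balanced burst $b$.

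**Lemma 3** *If a rule is conservative in dimension $d$, then (2) holds in that dimension.*

**Proof.** Fix $q$ and put $\Psi(\theta)=W(q,\theta)$. Let $b$ be any burst, and let $\theta=\int b$. Let $\chi\ge0$ be a continuous function on $\mathbb R$, supported in $[0,1]$, with integral $1$. Then $b(t)-\theta\chi(t/\rho)/\rho$ is a balanced burst.

By Lemma 2, as $\rho\to\infty$ its limiting strategy tends to $E(q_b,-\theta)$ and its gain tends to $w_b+W(q_b,-\theta)$. Here we use that $p$ moves by only $O(1/\rho)$ after time $\rho$. Since the rule is conservative, these limits are $q$ and $0$. By (3), $q_b=E(q,\theta)$ and $w_b=\Psi(\theta)$.

A piecewise continuous input on $[0,t]$ is an $L^1$ limit of uniformly bounded bursts supported in $[0,t]$. Therefore every such input $a$, applied to the state $(q,0)$, satisfies
$$\int_0^tp\cdot a=\Psi\Big(\int_0^ta\Big).$$
Continue the input after time $t$ by an arbitrary constant vector, and differentiate from the right. This gives
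$$p(t)=\nabla\Psi\Big(\int_0^ta\Big). \tag{5}$$

By Lemma 2 with $b=0$, formula (5) also holds for the slow system started at $q$. Differentiating it there gives $\nabla^2\Psi(\theta)=G(\nabla\Psi(\theta))$ for all $\theta$. By (R2), $\Psi$ has positive definite Hessian, so $\nabla\Psi$ is a diffeomorphism onto its image. Every smooth path in $\Delta_d$ solves the slow system with input $G(p)^{-1}\dot p$, so the image is all of $\Delta_d$. The Legendre transform $h$ of $\Psi$ thus satisfies $\nabla^2h=G^{-1}$, and $\nabla h$ maps $\Delta_d$ onto $\mathbb R^d$.

Differentiating (5) itself shows that $f(p,m,a)=G(p)a$ for all $a$, at every state $(p,m)$ reachable from $(q,0)$. This holds for every $q$. Along these trajectories $\nabla h(p)$ changes by $\int a$, while $m$ does not depend on $q$. So for a given input we can choose $q$ to make the final strategy any point of $\Delta_d$. The memories reachable from $0$ are dense among the attainable ones, and (2) follows by continuity. $\square$

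**Lemma 4** *If a rule is not conservative in dimension $d$, then there are $q\in\Delta_d$, a balanced burst $b$ and $c\in\mathbb R^d$ such that $E(q_b,c)=q$, the matrix $\partial_cE(q_b,c)$ is invertible, and $(c,w_b)\ne(0,0)$.*

**Proof.** Take $q$ and $b$ that violate the definition. The matrix $\partial_cE(q,0)=G(q)$ is invertible. If $q_b=q$, then $w_b\neq0$ and we take $c=0$.

Suppose that $q_b\ne q$. By the implicit function theorem, for each $q'$ near $q$ there is a $c$ with $E(q',c)=q$ and $\partial_cE(q',c)$ invertible. Clearly $c\ne0$ if $q'\neq q$. The path $s\mapsto q_{sb}$ runs from $q$ to $q_b$, so it contains points other than $q$ arbitrarily close to $q$. Replace $b$ by a suitable $sb$. $\square$

### 2.3 Circuits

A *signal* is a continuous real function on the circle $\mathbb R/\mathbb Z$, and $\|\cdot\|$ now denotes the supremum norm. Let $x^\circ(t)=\cos2\pi t$. We define two operations on signals, which will later be carried out by average nodes and controlled nodes respectively.

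A *combination* of signals $x_l$ is a finite sum
$$\gamma+\sum_l\omega_l\,x_l(t-\tau_l),\qquad \sum_l|\omega_l|<1,$$
where $\gamma$ and the $\omega_l$ are real and the delays $\tau_l$ are rational.

A *gate* has input signals $x_0,\dots,x_d$, a rate $\rho>0$, a scale $\lambda>0$ and an initial strategy $q$. For an *offset* $c\in\mathbb R^d$, let $e_r=x_r-x_0+c_r$ for $1\le r\le d$. Define $m$ and $p$ on $[0,1]$ by
$$\dot m=\rho\big(k(\lambda e)-Am\big),\quad m(1)=m(0),\qquad \dot p=\rho f(p,m,\lambda e),\quad p(0)=q. \tag{6}$$
The offset is *regular* if $p(1)=q$ and $\partial_cp(1)$ is invertible. In that case the *output* of the gate is the signal $x_0+p\cdot e$. By the implicit function theorem, a regular offset extends to a continuous choice of regular offsets for all nearby inputs. The output is then a continuous function of the inputs.

A *circuit* is a finite list of *wires*. The first wire is the input and the last is the output. Each wire after the first is either a combination of earlier wires, or the output of a gate whose inputs are combinations of earlier wires. Each gate comes with an offset that is regular when the input of the circuit is $x^\circ$. A circuit therefore defines a continuous operator on a neighborhood of $x^\circ$.

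Let $\mathcal C$ be the uniform closure of the set of outputs of circuits on input $x^\circ$. From the definitions, $\mathcal C$ is convex and is closed under negation, time shifts and addition of constants. It also contains the output of any gate that has inputs in $\mathcal C$ and a regular offset.

It is convenient to work with primitives. Let $\mathcal L$ be the uniform closure of the set of $C^1$ functions $X$ on the circle with $X'\in\mathcal C$. If $X\in\mathcal L$ and $|\omega|\le1$, then $\gamma+\omega X(\cdot+\tau)\in\mathcal L$ for all $\gamma$ and $\tau$.

**Lemma 5** *(a) If $X\in\mathcal L$ is $C^1$, then $X'\in\mathcal C$.*

*(b) $\mathcal L$ is closed under pointwise maximum and minimum.*

**Proof.** (a) Let $X_n\to X$ uniformly, with $X_n'\in\mathcal C$. Let $\chi$ be a smooth probability density on the circle. The convolution $X_n'*\chi$ is a limit of convex combinations of shifts of $X'_n$, so it lies in $\mathcal C$. It equals $X_n*\chi'$, which converges uniformly to $X'*\chi$. Now let $\chi$ concentrate at $0$.

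(b) It suffices to treat $\max(X_0,X_1)$ when $X_0',X_1'\in\mathcal C$. We use the rule with $d=1$. By (R1) and (R2), $0<G(p)\le L\min(p,1-p)$ for some $L$. Hence
$$\theta(p)=\int_{1/2}^p\frac{ds}{G(s)}$$
maps $(0,1)$ increasingly onto $\mathbb R$. Let $\Phi$ be a primitive of the inverse map. As $M\to\infty$, $\Phi(Mz)/M\to\max(z,0)$ uniformly for bounded $z$.

Fix $M>0$. Take a gate with inputs $X_0'$ and $X_1'$, rate $\rho$, scale $M/\rho$, and $\theta(q)=M(X_1(0)-X_0(0))$. Lemma 2 applies with $b=0$, and the limiting strategy satisfies
$$\theta(\bar p(t))=M\big(X_1(t)-X_0(t)+ct\big).$$
Thus $\bar p(1)=q$ at $c=0$, with nonzero derivative in $c$. The convergence in Lemma 2 is $C^1$ in $c$, so for large $\rho$ the gate has a regular offset, and this offset tends to $0$.

The outputs converge uniformly to $X_0'+\bar p\,(X_1'-X_0')$. This is the derivative of $X_0+\Phi(M(X_1-X_0))/M$, so that function lies in $\mathcal L$. Let $M\to\infty$. $\square$

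We will use the lattice form of the Stone–Weierstrass theorem [20]. It states that a uniformly closed set of continuous functions on a compact space, if closed under maximum and minimum, contains every continuous function that it can interpolate at each pair of points.

For $K>0$, let $B_K$ be the set of functions on the circle such that
$$|X(t+r)-X(t)|\le K\min(r,\tfrac18)\qquad\text{for all } t \text{ and } 0<r\le\tfrac12 .$$

**Lemma 6** *Suppose that for each $r\in(0,\frac12]$ there are $Y\in\mathcal L$ and $u$ with $|Y(u+r)-Y(u)|\ge K\min(r,\frac18)$. Then $B_K\subseteq\mathcal L$.*

**Proof.** A member of $B_K$ can be interpolated at $t$ and $t+r$ by a function $\gamma+\omega Y(\cdot+u-t)$ with $|\omega|\le1$. Apply Lemma 5(b) and the theorem just quoted. $\square$

The function $\sin(2\pi t)/2\pi$ lies in $\mathcal L$. Its largest increment over a distance $r\le\frac12$ is $\sin(\pi r)/\pi\ge r/2$. Hence $B_{1/2}\subseteq\mathcal L$ for every rule.

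### 2.4 Amplification

We now show that a rule which is not conservative can increase $K$ without bound.

**Lemma 7** *If a rule is not conservative in some dimension $d$, then $\mathcal C$ contains every signal. Only gates with $2$ or $d+1$ inputs are needed.*

**Proof.** We first construct one gate, and then use it repeatedly.

Take $q$, $b$ and $c$ from Lemma 4. Let $\rho$ be so large that $\beta(t)=b(\rho t)$ is supported in $[0,\frac1{32}]$. Consider the gate with inputs $0,\beta_1,\dots,\beta_d$, rate $\rho$, scale $1$ and initial strategy $q$. Apply Lemma 2 with $y=0$. Since $E(q_b,c)=q$ and $\partial_cE(q_b,c)$ is invertible, for large $\rho$ the gate has a regular offset $c_\rho/\rho$ with $c_\rho\to c$.

Let $z$ be its output, and let $Z$ be a periodic primitive of $z-\int_0^1z$. By Lemma 2(a) and (c), $\rho Z'$ converges uniformly on $[\frac18,\frac78]$ to
$$\varphi(t)=\bar p(t)\cdot c-w_b-W(q_b,c).$$
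If $c=0$, then $\varphi$ is the nonzero constant $-w_b$. If $c\ne0$, then by (R2) we have $\varphi'=c\cdot G(\bar p)c\ge\delta$ for some $\delta>0$. In that case, for every $r\in(0,\frac12]$, the averages of $\varphi$ over $[\frac18,\frac18+r]$ and $[\frac38,\frac38+r]$ differ by at least $\delta/4$.

In both cases one of these two averages is bounded away from zero, uniformly in $r$. We can therefore fix $\rho$ and $\kappa>0$ such that, for each $r\in(0,\frac12]$,
$$|Z(u+r)-Z(u)|\ge\kappa r\qquad\text{for some } u\in\{\tfrac18,\tfrac38\}. \tag{7}$$

The same gate can be placed on top of any signal $x$, at any size $s>0$. Give it the inputs $x,\ x+s\beta_1,\dots,x+s\beta_d$, change its scale to $1/s$, and multiply its offset by $s$. The equations (6) are unchanged, the offset is still regular, and the output is $x+sz$.

Let $R=\max_j\|\beta_j\|$, which is positive. We claim that
$$B_K\subseteq\mathcal L\quad\text{implies}\quad B_{(1+\kappa/R)K}\subseteq\mathcal L. \tag{8}$$

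Fix $r\in(0,\frac12]$ and take $u$ from (7). Let $\sigma$ be the sign of $Z(u+r)-Z(u)$, and put $\bar r=\min(r,\frac18)$ and $s=K/R$. Let $X$ vanish on $[-\frac1{16},\frac1{16}]$, let
$$X(u)=-\sigma K\bar r/2,\qquad X(u+r)=\sigma K\bar r/2,$$
and interpolate linearly on the three remaining arcs. Since $\frac18\le u<u+r\le\frac78$, the function $X$ is $K$-Lipschitz, and $\|X\|\le K/16$.

Let $\tilde X$ be the convolution of $X$ with a smooth density so narrow that $\tilde X$ vanishes on $[0,\frac1{32}]$. Because the burst is balanced, $\int_0^t\beta_j$ vanishes outside this interval. So $\tilde X$ and all the functions $\tilde X+s\int_0^t\beta_j$ are $K$-Lipschitz and bounded by $K/16$. They belong to $B_K$, and by Lemma 5(a) their derivatives lie in $\mathcal C$.

Applying the gate to these derivatives gives $\tilde X'+sz\in\mathcal C$. Thus $\tilde X+sZ\in\mathcal L$, and in the limit $Y=X+sZ\in\mathcal L$. By (7) and the choice of $\sigma$,
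$$|Y(u+r)-Y(u)|\ge K\bar r+s\kappa r\ge(1+\kappa/R)K\bar r .$$
Lemma 6 now gives (8).

The factor $1+\kappa/R$ does not depend on $K$. Starting from $B_{1/2}$, we conclude that $\mathcal L$ contains every $B_K$, and so every $C^1$ function. By Lemma 5(a), $\mathcal C$ contains every signal of mean zero, and hence every signal. $\square$

### 2.5 Construction of the Game

Suppose that (2) fails for some $d$. By Lemmas 3 and 7, there is a circuit $T$ with $\|Tx^\circ-5x^\circ\|<\frac14$. We first find a signal that reproduces itself through $T$ and one more combination.

Write $\operatorname{Lip}$ for the Lipschitz constant. A combination does not increase the largest Lipschitz constant of its arguments. With $c_0=0$, the output of a gate is $\sum_{r=0}^dp_r(x_r+c_r)$. Its Lipschitz constant is therefore at most $\max_r\operatorname{Lip}(x_r)+\|\dot p\cdot e\|$. The last term is bounded when the input of the circuit is near $x^\circ$. So there are $\delta\in(0,1)$ and $C\ge2\pi$ such that, for $\|x-x^\circ\|\le\delta$,
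$$\|Tx-5x^\circ\|\le\tfrac14,\qquad \operatorname{Lip}(Tx)\le\operatorname{Lip}(x)+C-1. \tag{9}$$
The set
$$S=\{x:\ \|x-x^\circ\|\le\delta,\ \operatorname{Lip}(x)\le C\}$$
is nonempty, convex and compact. The operator $T$ maps it into
$$S'=\{y:\ \|y-5x^\circ\|\le\tfrac12,\ \operatorname{Lip}(y)\le2C\}.$$

For $y\in S'$, let $\hat y=2\int_0^1y(t)e^{-2\pi it}dt$, so that $|\hat y|\ge4$. Define
$$(Fy)(t)=\sum_{l=0}^{N-1}\omega_l\,y(t-l/N),\qquad \omega_l=\frac2N\operatorname{Re}\big(e^{2\pi il/N}/\hat y\big).$$
Since $\sum|\omega_l|\le\frac12$, this is a combination, and $\operatorname{Lip}(Fy)\le C$. It is a Riemann sum for
$$2\int_0^1\operatorname{Re}\big(e^{2\pi is}/\hat y\big)\,y(t-s)\,ds=\cos2\pi t,$$
with error $O(1/N)$ uniformly on $S'$. For large $N$, then, $F$ maps $S'$ continuously into $S$. By Schauder's fixed point theorem there is an $x\in S$ with $x=FTx$. It is not constant, because $\delta<1$.

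Freeze all offsets and weights at their values for this $x$, and replace the input wire by the combination $FTx$. Give each gate its own copies of its input combinations, and absorb its offset into their constant terms. We now have a finite set of signals. Each is either a combination of signals in the set, or a gate output $\sum_{r=0}^dp_rx_r$, where the $x_r$ are combinations in the set and $(p,m)$ is a periodic solution of (6) with $e_r=x_r-x_0$.

Let $n$ be a common denominator of all delays, and let $\Lambda$ be at least as large as all scales. The game has a node $(w,l,\sigma)$ for each signal $w$ in the set, each $l\in\mathbb Z/n\mathbb Z$ and each $\sigma=\pm1$. Its *intended value* at time $t$ is $\sigma\Lambda\,w(t-l/n)$. The edges are as follows.

- Suppose $w=\gamma+\sum_j\omega_jw_j(\cdot-l_j/n)$. Then $(w,l,\sigma)$ is an average node. It moves to $(w_j,\ l+l_j,\ \sigma\operatorname{sign}\omega_j)$ with probability $|\omega_j|$. With the remaining probability it moves to a sink with payoff $\sigma\Lambda\gamma/(1-\sum_j|\omega_j|)$.

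- Suppose $w$ is the output of a gate with inputs $x_r$, rate $\rho$ and scale $\lambda$. Then $(w,l,\sigma)$ is a max node if $\sigma=1$ and a min node if $\sigma=-1$, and its rate is $\rho$. Its $r$th child is a new average node, which moves to $(x_r,l,\sigma)$ with probability $\lambda/\Lambda$ and otherwise returns to $(w,l,\sigma)$.

Every node of the first kind has an edge to a sink. Every choice at a controlled node leads with positive probability to a node of the first kind. So the game is stopping.

At time $t$, give the controlled node $(w,l,\sigma)$ the state $(p,m)(t-l/n)$ of its gate. This memory is attainable, since it results from a periodic past input. Give each new average node the weighted average of the intended values of its children. These values satisfy all the equations of Lemma 1(a), so they form the value vector. The $r$th advantage at the controlled node is then
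$$\sigma\cdot\frac\lambda\Lambda\cdot\sigma\Lambda\,(x_r-x_0)(t-l/n)=\lambda\,e_r(t-l/n).$$
By (6), we have a periodic solution of self-play.

The value of the node $(x,0,1)$ is $\Lambda x(t)$, which is not constant. If all edges from controlled nodes were optimal, every profile would have value vector $v^*$. So some edge is not optimal. Its probability is positive, continuous and periodic, and hence bounded away from $0$. This proves Theorem 1(b). $\square$

**Proof of Theorem 2.** (a) Let $1/\eta$ be a large multiple of $n$. In every gate of $T$, replace (6) by its Euler recursion with step $\eta$, and interpolate the output linearly between grid points.

For inputs with bounded norms and Lipschitz constants, the Euler solution and its derivative in the offset converge uniformly to the exact ones as $\eta\to0$. We proceed gate by gate, using the compactness of $S$. For small $\eta$, each gate has a unique offset near its exact offset for which the recursion is periodic, and this offset is continuous in $x\in S$. The Lipschitz estimate for a gate holds with difference quotients in place of derivatives.

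The resulting operator $T_\eta$ thus satisfies (9) on $S$ up to errors that tend to $0$, and so maps $S$ into $S'$. Hence $FT_\eta$ has a fixed point in $S$. All delays are multiples of $\eta$, so the construction above yields an exact cycle of the algorithm. The number of nodes and the rates are unchanged.

(b) For such a rule, (6) reads $\dot p=\rho\lambda\,G(p)e$. We may therefore replace $(\rho,\lambda)$ by $(1,\rho\lambda)$ in every gate. An increasing affine map takes the payoffs into $[0,1]$. It multiplies all advantages by the same positive constant, which only rescales time. $\square$

## 3 Correct Rules

### 3.1 Mirror Descent

We now prove Theorem 1(a). The idea is that the time integrals of the values satisfy the equations of Lemma 1(b), up to an error $o(t)$.

Suppose (2) holds. Under a constant input, $\nabla h(p)$ moves along a ray, while $p$ stays in $\Delta_d$ by (R1). Hence $\nabla h$ is a diffeomorphism from $\Delta_d$ onto $\mathbb R^d$. In particular $h$ has a minimum. Let
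$$\Psi(\theta)=\max_{p\in\Delta_d}\big(p\cdot\theta-h(p)\big),$$
so that $\nabla\Psi$ is the inverse of $\nabla h$. As $\|\theta\|\to\infty$,
$$\Psi(\theta)=\max(0,\theta_1,\dots,\theta_d)+o(\|\theta\|). \tag{10}$$
The upper bound holds because $h$ is bounded below. The lower bound follows by taking fixed points $p$ arbitrarily close to the vertices of $\Delta_d$.

Consider any solution of self-play, and let $U=\int_0^tv$. Memories remain attainable, so (2) applies at all times. Let $i$ be a max node with children $j_0,\dots,j_d$, and put $\theta=\nabla h(p_i)$. Then $\dot\theta=\rho_ia_i$, and
$$v(i)-v(j_0)=p_i\cdot a_i=\frac1{\rho_i}\,\frac d{dt}\Psi(\theta).$$
Also $\theta_r=\rho_i\big(U(j_r)-U(j_0)\big)+O(1)$, which is $O(t)$. Integrating and using (10), we obtain
$$U(i)=\max_{0\le r\le d}U(j_r)+o(t).$$
The same argument gives the minimum at a min node. At average nodes and sinks, $U/t$ satisfies the equations of Lemma 1(b) exactly. So the bounded vector $U/t$ has $v^*$ as its only limit point, and converges to it.

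At each controlled node it follows that $\theta/t\to\rho_ia_i^*$, where $a_i^*$ is the advantage vector computed from $v^*$. The point $p_i(t)$ maximizes $p\cdot\theta-h(p)$. So for every fixed $p'\in\Delta_d$,
$$p_i(t)\cdot\theta\ge p'\cdot\theta-h(p')+\min h.$$
Dividing by $t$ gives $\liminf p_i(t)\cdot a_i^*\ge p'\cdot a_i^*$. Since $p'$ is arbitrary, the probability of every non-optimal edge tends to $0$. By Lemma 1(a), $v\to v^*$. This completes the proof of Theorem 1. $\square$

### 3.2 Some Familiar Rules

Theorem 1 decides correctness by inspection. Let $d=1$ and $\theta=\ln(p/(1-p))$. Each rule in Table 1 satisfies (R1) and (R2), with $G(p)=p(1-p)$. In the last row only $m\ge0$ is attainable, and we extend $f$ smoothly to negative $m$.

| Rule | Equations | Correct for all rates? |
|---|---|---|
| Natural policy gradient | $\dot\theta=a$ | yes |
| Bounded advantages | $\dot\theta=\tanh a$ | no |
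| Momentum ($\varepsilon<0$) or optimism ($\varepsilon>0$) | $\dot\theta=a+\varepsilon(a-m),\ \ \dot m=a-m$ | no, for every $\varepsilon\ne0$ |
| Adaptive normalization | $\dot\theta=a/\sqrt{1+m},\ \ \dot m=a^2-m$ | no |

Table 1: Four rules for nodes with two children

Optimism is a standard remedy for cycling in matrix games. In turn-based games it introduces cycles into a rule that had none.

For an example with a common rate, let $\pi=(p_0,\dots,p_d)$ be the softmax of a vector $z$ whose entries sum to zero. Let each node follow the gradient $\dot z=\nabla_z(p\cdot a)$, with $a$ held fixed. This rule has no memory, is linear in $a$, and satisfies (R1) and (R2). For $d=1$ it is mirror descent, as is every such rule: take $h''=1/G$.

For $d=2$ it is not. Under (2), the vector fields obtained by setting $a$ to the two unit vectors would commute, since they are constant in the coordinates $\nabla h$. Here these fields are $V_r=p_ru_r$, where $u_r=\mathbf e_r-\pi$ and $\mathbf e_0,\mathbf e_1,\mathbf e_2$ is the standard basis. Their Jacobians are $p_r(u_ru_r^{T}-\Sigma)$, where $\Sigma=\operatorname{diag}(\pi)-\pi\pi^T$. So
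$$[V_1,V_2]=p_1p_2\big((u_1\cdot u_2)I+\Sigma\big)(\mathbf e_2-\mathbf e_1).$$
At $\pi=(\frac12,\frac14,\frac14)$ this equals $(\mathbf e_2-\mathbf e_1)/128$. The rule thus solves every game with binary choices. By Theorem 2(b), it can cycle once three choices are allowed, even when all rates are equal.

## 4 Conclusions

Among smooth local rules satisfying (R1) and (R2), mirror descent is the only repair of simultaneous strategy improvement that works for all games, rates and initial states. Any other rule in this class can be made to amplify oscillations, and therefore to cycle.

Three questions remain open. First, for nonlinear rules and rules with memory, our games use different rates at different nodes, and we do not know whether a common rate always suffices. Second, we have not shown that the cycles are attracting, so it remains possible that other rules converge from almost every initial state. Third, our class excludes non-smooth rules, and rules that weight each node by how often the current profile visits it. It would be interesting to classify these as well.
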